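# Impossibility of scenario-agnostic specification for the Partial Ordering Continual Reassessment Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Ordering Continual Reassessment Method (POCRM) searches for the maximum tolerated combination (MTC) using a toxicity skeleton and a set of orderings chosen before the trial. With one agent, a sufficiently fine skeleton gives consistency under every scenario in which one dose is on target and the others miss it by a prescribed margin. Recent recommendations seek a scenario-agnostic guarantee for combinations by including enough orderings. We prove that, for the skeletons in standard use, no such guarantee exists in general. In a three-agent trial of 15 combinations, there is a fixed margin at which every set of orderings fails with every indifference-interval skeleton, however fine. On every dual-agent grid of size at least 16×6, the design fails even when all orderings are included. On larger trials, both results extend to skeletons whose spacings vary by any bounded factor. The failure persists when the selected ordering places the MTC correctly at every step. Several orderings, each consistent when used alone, can take turns as the most likely one and make the design step over the MTC forever.

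## 1 Introduction

Model-based phase I designs use working models that are not expected to be true. Their justification is that they find the right dose nonetheless. For the Continual Reassessment Method (CRM) of O'Quigley et al. (1990), Shen and O'Quigley (1996) gave sufficient conditions for consistency. Weaker conditions were conjectured by Cheung and Chappell (2002) and proved by Azriel (2012). They underlie the calibration of Lee and Cheung (2009), in which the investigator states a tolerance around the target and obtains a skeleton that works without further knowledge of the toxicities.

When agents are combined, the treatments are only partially ordered. The POCRM (Wages et al., 2011) places one skeleton along several complete orderings, selects the most likely ordering, and applies the CRM to it. Wages and Conaway (2013) recommended six orderings for dual-agent grids.

The closest work to ours is Chen and Mozgunov (2024). They introduced the *correct ordering group* of a scenario and gave scenario-dependent consistency conditions. They also proposed a *scenario-agnostic* specification, which includes a member of every possible correct group, and suggested extending it to more than two agents. Their skeleton is still amended against a list of scenarios. This leaves open whether orderings and a skeleton can be fixed once so that the POCRM has the guarantee of the CRM.

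We show that in general they cannot, as long as the spacings of the skeleton are within a bounded factor of each other. Leaving out certain orderings traps the design at a wrong combination. Including them creates a different trap, made entirely of orderings from the correct group. Refining the skeleton removes neither.

This differs from the impossibility theorem of Azriel et al. (2011), which concerns almost sure convergence of the allocations with no margin around the target. We impose a margin, under which the CRM succeeds. The obstacle is also specific to the design, since other methods have asymptotic guarantees under partial orders (Clertant et al., 2022). Kovačević et al. (2024) observed that POCRM estimates jump when the selected ordering changes. We prove that such jumps can sustain themselves indefinitely. The resulting state is an instance of a mixed equilibrium of misspecified learning, in the sense of Esponda and Pouzo (2016).

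## 2 Motivating setting

Consider three agents with five levels each, and the following 15 combinations:

- the starting combination $d_{\min}=(1,1,1)$, followed by $x_0=(2,2,2)$;
- the single escalations $z_1=(3,2,2)$, $z_2=(2,3,2)$ and $z_3=(2,2,3)$;
- the pairwise escalations $(2,j,j)$, $(j,2,j)$ and $(j,j,2)$, for $j=3,4,5$;
- the highest combination $(5,5,5)$.

Let $x_0$ be the MTC. It is second in every ordering, so no ordering misplaces it. Suppose that $z_1$ and $z_2$ are slightly too toxic, $z_3$ is very toxic and $d_{\min}$ is very safe. Suppose also that nearly all patients so far have received $z_1$ or $z_2$, in the ratio 17:15. Table 1 shows a state in which three orderings are equally likely.

| Ordering | Positions 3 to 8 | $d_{\min}$ | $x_0$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|---|---|
| I | $z_3,z_1,\cdot,\cdot,\cdot,z_2$ | −2.50 | −1.50 | **0.50** | 4.50 | **−0.50** |
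| II | $z_3,z_2,\cdot,\cdot,\cdot,z_1$ | −2.75 | −1.75 | 4.25 | **0.25** | −0.75 |
| III | $z_1,z_2,\cdot,\cdot,\cdot,z_3$ | **−0.09** | 0.91 | 1.91 | 2.91 | 6.91 |

*Table 1: Fitted toxicity minus the target, in skeleton steps, in the limit of a fine equally spaced skeleton. Recommended combinations are in bold.*

All three orderings fit the same average toxicity to $z_1$ and $z_2$, about 2.4 steps above the target. Orderings I and II place these two combinations far apart, so one of them appears acceptable. Ordering III places them together. It then regards even $x_0$ as too toxic and recommends $d_{\min}$.

Each recommendation produces evidence for another ordering. Toxicities at $z_1$ favour II, those at $z_2$ favour I, and those at $z_3$ favour III. Non-toxicities at $d_{\min}$ count against III. We prove that this cycle is stable and that the design can enter it.

## 3 Background

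### 3.1 The continual reassessment method

Let $\theta\in(0,1)$ be the target probability of a dose-limiting toxicity (DLT), and let $0<\alpha[1]<\dots<\alpha[k]<1$ be the skeleton. The working model gives the treatment in position $l$ the probability $\alpha[l]^a$, with $a>0$.

Patients enter one at a time. An arbitrary first stage runs until both outcomes have been seen. Afterwards, $a$ is estimated by maximum likelihood, and the next patient receives the treatment whose fitted probability is closest to $\theta$. Ties are broken by any fixed rule.

**Definition 1 (Regular skeleton).** Put $s_l=-\log(-\log\alpha[l])$. The *gaps* of the skeleton are the numbers $s_{l+1}-s_l$. For an integer $K\ge1$, the skeleton is *$K$-regular* if its largest gap is at most $K$ times its smallest.

For example, the skeletons of Lee and Cheung (2009) are 1-regular for every tolerance and every prior position of the target. The three skeletons calibrated in Chen and Mozgunov (2024) are 5-regular.

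### 3.2 The consistency of CRM

A *scenario* $R$ gives each treatment a DLT probability in $(0,1)$, increasing in the known order. A design is *consistent* under $R$ if the probability that it recommends the MTC after $n$ patients tends to one.

**Definition 2 (Scenario-agnostic consistency).** A scenario is *$\delta$-separated* if one treatment has $R(x)=\theta$ and all others have $|R(x)-\theta|\ge\delta$. A design is *$\delta$-consistent* if it is consistent under every $\delta$-separated scenario.

Following Chen and Mozgunov (2024), an ordering is in the *correct group* if the treatments preceding the MTC are exactly the less toxic ones. The next lemma is a version of the result of Cheung and Chappell (2002) and Azriel (2012).

**Lemma 1.** *Fix $k$ and $\delta>0$. If all gaps are sufficiently small, then under every $\delta$-separated scenario the CRM is consistent along every ordering in the correct group.*

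Thus a single-agent trial has a $\delta$-consistent specification with a 1-regular skeleton for every $\delta>0$.

### 3.3 The partial ordering CRM

A *trial* is a finite partially ordered set of combinations with a least element $d_{\min}$ and a greatest element. A specification consists of a skeleton, a nonempty set of complete orderings respecting the partial order, and positive prior probabilities for these orderings. After the first stage, the POCRM selects the ordering with the largest product of prior probability and maximised likelihood. It then follows the CRM recommendation under that ordering.

## 4 The inconsistency of POCRM

Section 4.1 treats arbitrary sets of orderings in a three-agent trial, and Section 4.2 treats full dual-agent grids. Section 4.3 describes the failure. Throughout, $\theta$ is arbitrary. All proofs are in the Supplementary Materials.

### 4.1 Three-agent setting

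Let $\mathcal T_K$ be the trial of Section 2 with the pairwise escalations continued to $j=4K+1$, and with all three agents at level $4K+1$ in the highest combination. It has $12K+3$ combinations.

**Theorem 2 (No set of orderings suffices).** *For every $K$ there is $\delta>0$ such that no POCRM on $\mathcal T_K$ with a $K$-regular skeleton is $\delta$-consistent, whatever its orderings and their prior probabilities.*

The margin $\delta$ is fixed before the design is chosen. The investigator may know it and may take a skeleton whose entire range is much smaller than $\delta$.

### 4.2 Dual-agent $r\times c$ setting

Put $\ell=4K-1$ and $J=K^2(4K+1)-1$.

**Theorem 3 (Including all orderings does not suffice).** *Let $r\ge(J+1)\ell+1$ and $c\ge J+2$. There is $\delta>0$ such that the POCRM with all orderings of the $r\times c$ grid is not $\delta$-consistent for any $K$-regular skeleton and any prior probabilities.*

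For $K=1$, the conditions are $r\ge16$ and $c\ge6$.

### 4.3 Failure within the correct group

**Theorem 4.** *Consider either a design as in Theorem 3, or a design as in Theorem 2 that is consistent under all $\delta$-separated scenarios whose MTC is not $x_0$. The constant $\delta$ can be chosen so that the following holds whenever the gaps are sufficiently small. There is a $\delta$-separated scenario in which, with positive probability,*

1. *from some patient onwards, the selected ordering always belongs to the correct group;*
2. *from that patient onwards, the MTC is never recommended;*
3. *in the long run, a proportion at least $\delta$ of the patients receive a combination with DLT probability $(1+\theta)/2$.*

By Lemma 1, each ordering selected in part 1 would find the MTC if it were kept fixed. The failure is caused by switching among them.

## 5 Ordering specification

Theorem 2 arises from two conflicting requirements. The first holds in every trial.

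**Proposition 5 (Necessary orderings).** *For every trial and every $K$ there is $\delta>0$ with the following property. If a POCRM with a $K$-regular skeleton is $\delta$-consistent, then every pair of incomparable combinations appears in both relative orders among its orderings.*

In $\mathcal T_K$, this requires each $z_i$ to be placed, in some ordering, after the whole chain of pairwise escalations incomparable with it. The proof of Theorem 4 shows that any three such orderings create the cycle of Section 2, and that no further ordering can break it.

The members of a correct group therefore cannot be treated as interchangeable. Covering every correct group, and checking the CRM under each member, does not establish consistency.

## 6 Discussion

For a single agent, any margin can be met by refining an equally spaced skeleton. We have shown that this principle fails for the POCRM, and that in a trial of 15 combinations no choice of orderings restores it.

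The results are qualitative. The margin and the failure probability obtained from the proofs are small, and we make no claim about performance at usual phase I sample sizes.

Several cases remain open. These include small grids such as 3×3, specially chosen subsets of the orderings of a dual-agent grid, and highly irregular skeletons tailored to one trial. The proofs also use both the common skeleton and the selection of a single ordering. They do not cover ordering-specific skeletons or the model averaging of Kovačević et al. (2024).

## References

Azriel, D. (2012). A note on the robustness of the continual reassessment method. *Statistics & Probability Letters* 82, 902–906.

Azriel, D., Mandel, M. and Rinott, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *Journal of Statistical Planning and Inference* 141, 2759–2768.

Chen, W. and Mozgunov, P. (2024). Design specification of Partial Ordering Continual Reassessment Method based on consistency conditions. arXiv:2410.21989.

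Cheung, Y. K. and Chappell, R. (2002). A simple technique to evaluate model sensitivity in the continual reassessment method. *Biometrics* 58, 671–674.

Clertant, M., Wages, N. A. and O'Quigley, J. (2022). Semiparametric dose finding methods for partially ordered drug combinations. *Statistica Sinica* 32.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica* 84, 1093–1130.

Kovačević, L., Jaki, T., Barnett, H. and Mozgunov, P. (2024). Bayesian model averaging for partial ordering continual reassessment methods. arXiv:2403.00701.

Lee, S. M. and Cheung, Y. K. (2009). Model calibration in the continual reassessment method. *Clinical Trials* 6, 227–238.

O'Quigley, J., Pepe, M. and Fisher, L. (1990). Continual reassessment method: a practical design for phase 1 clinical trials in cancer. *Biometrics* 46, 33–48.

Shen, L. Z. and O'Quigley, J. (1996). Consistency of continual reassessment method under model misspecification. *Biometrika* 83, 395–405.

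Wages, N. A. and Conaway, M. R. (2013). Specifications of a continual reassessment method design for phase I trials of combined drugs. *Pharmaceutical Statistics* 12, 217–224.

Wages, N. A., Conaway, M. R. and O'Quigley, J. (2011). Dose-finding design for multi-drug combinations. *Clinical Trials* 8, 380–389.

---

# Supplementary Materials

Section S1 proves Lemma 1, and Section S2 approximates the decision rule. Section S3 deals with coarse skeletons and Proposition 5. Sections S4–S6 construct the cycle, prove its stability and show that it can be reached.

## S1 Proof of Lemma 1

Write the model as $G(s_l+u)$, where $G(u)=\theta^{\exp(-u)}$ and $u\in\mathbb R$. Each patient's log-likelihood is strictly concave in $u$. Let $S_n(u)$ be the derivative of the total log-likelihood.

Choose $u_-<u_+$ on either side of the value that fits $\theta$ at the MTC, so close to it that the MTC is recommended throughout $[u_-,u_+]$. For small gaps, all fitted probabilities on this interval are within $\delta/2$ of $\theta$. Patients treated at or before the MTC therefore add a term of negative mean to $S_n(u_+)$.

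A later treatment is assigned after $j$ patients only if $S_j(u_-)<0$. By strict concavity, this gives $S_j(u_+)<-bj$ for a constant $b>0$. Starting from the last such $j\le n$, or from the end of the first stage if there is none, the strong law gives $\limsup S_n(u_+)/n<0$. Symmetrically, $\liminf S_n(u_-)/n>0$. Hence the estimate eventually stays in $(u_-,u_+)$ almost surely. ∎

## S2 The decision rule for a fine skeleton

Let $\gamma=G'(0)$, and let $h$ be $\gamma$ times the smallest gap. Give position $l$ the *coordinate* $\gamma s_l/h$, shifted to a convenient origin within the skeleton. Consecutive coordinates differ by an amount in $[1,K]$. Their midpoints are called *edges*, and they divide the line into one *window* per position.

Let $t_m(x)$ be the coordinate of $x$ under ordering $m$. The model becomes $G\{h(t_m(x)-p)/\gamma\}$, with parameter $p\in\mathbb R$.

Suppose $N_x$ patients have received $x$ and $Y_x$ of them had a DLT. Define the *weight* of $x$ and the total weight by
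$$w_x=(Y_x-\theta N_x)/h,\qquad D=\sum_x w_x .$$
Define the *point* and the *score* of ordering $m$ by
$$p_m=\frac1n\Big\{\sum_xN_xt_m(x)-D\Big\},\qquad V_m=\sum_xw_xt_m(x)-\frac12\sum_xN_xt_m(x)^2+\frac n2p_m^2 .$$

**Constants.** Constants in $O(\cdot)$ depend only on $\theta$, $K$ and the trial. We choose, in this order, $\kappa$ small, $M$ large, $\varepsilon$ small and $h_0$ small. Except in Lemma S2, we assume $h\le h_0$. Finally, $n$ is large, depending on $h$ and the priors. The symbol $o(1)$ denotes an error that, once $\kappa$ and $M$ are fixed, the later choices make as small as required, uniformly over $K$-regular skeletons.

**Lemma S1.** *If $D=O(n)$ and $h\sum_x|w_x|=o(n)$, the selected ordering $m$ satisfies $V_m\ge\max_{m'}V_{m'}-o(n)$. Moreover, $p_m$ is within $o(1)$ of the window of the recommended combination.*

*Proof.* Subtract the log-likelihood of the constant probability $\theta$ and multiply by $\theta(1-\theta)/h^2$. For bounded $p$, Taylor expansion gives
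$$\sum_x\Big[w_x\{t_m(x)-p\}-\tfrac12N_x\{t_m(x)-p\}^2\Big]+O\Big(h\sum_x|w_x|+hn\Big).$$
The first sum equals $V_m-n(p-p_m)^2/2$. By concavity of the log-likelihood, its maximiser is $p_m+o(1)$ and its rescaled maximum is $V_m+o(n)$. The prior contributes $o(n)$. Fitted probabilities equal $\theta+h\{t_m(x)-p\}+O(h^2)$, which gives the second claim. ∎

If $N_z=n-o(n)$ and $D=O(n)$, then
$$p_m=t_m(z)-\frac Dn+o(1),\qquad V_m=\sum_xw_x\{t_m(x)-t_m(z)\}+\frac{D^2}{2n}+o(n).\tag{1}$$
We call a history *pinned at $z$* if $N_z=n-o(n)$ and all weights are $o(n)$.

**Choosing outcomes.** Every finite history that the design can generate has positive probability under every scenario. To reach a state, we may therefore choose the outcomes. A DLT raises a weight and lowers all points, and a non-DLT does the opposite. Changing the weights by a total amount $W$ takes $O(hW)$ patients, which will always be $o(n)$. We use two operations.

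- *Transfer.* Under the selected ordering, give DLTs above an edge and none below it. The point moves to that edge, changing weights by $O(n)$ on the way. It then stays within $o(1)$ of the edge, while the weight just above rises and the weight just below falls by the same amount.
- *Parking.* When the point is at the coordinate of the recommended combination $z$, give DLTs at rate $\theta$. This increases $N_z$ while keeping the weights, that point and the selected score unchanged up to negligible errors. No other score increases, since $V_m$ is the maximum over $p$ of the first sum in the proof of Lemma S1.

## S3 Coarse skeletons and missing orderings

**Lemma S2.**

*(a) There are arbitrarily long histories pinned at $d_{\min}$.*

*(b) The same holds at $z$ if the design is consistent under a scenario with MTC $z$ and $R(z)=\theta$.*

*(c) Given $h_0$, there is $\delta>0$ such that no design with $h>h_0$ and at least two combinations is $\delta$-consistent.*

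*Proof.* (a) After the first stage, keep $Y_{d_{\min}}-\theta N_{d_{\min}}$ bounded and give DLTs everywhere else. Suppose other combinations were assigned infinitely often. Under every ordering, the derivative $S_n(u)$ at the value fitting $\theta$ to $d_{\min}$ would tend to infinity. All fitted probabilities would eventually exceed $\theta$, so only $d_{\min}$ would be assigned, a contradiction.

(b) Consistency gives $E(N_z/n)\to1$. Now apply the law of large numbers.

(c) Take a $\delta$-separated scenario with $R(d_{\min})=\theta-\delta$. Start from a long history from (a), in which the data at other combinations are bounded. With positive probability, the DLT rate at $d_{\min}$ stays within $2\delta$ of $\theta$ forever. While only $d_{\min}$ is assigned, its fitted probability is then within $3\delta$ of $\theta$ under every ordering. If $\delta$ is small relative to $h_0$, every other fitted probability exceeds $\theta+3\delta$. So $d_{\min}$ is assigned forever. ∎

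**Proof of Proposition 5.** By Lemma S2(c), assume $h\le h_0$. Suppose $z$ and $f$ are incomparable and $z$ precedes $f$ in every included ordering. Take $R(f)=\theta$ and $R(z)=\theta+\varepsilon$. Let $R\ge(1+\theta)/2$ at the other combinations above $z$ or $f$, and $R\le\theta/2$ at the remaining ones. Every combination preceding $z$ in an included ordering is of this last kind.

Start from a history of length $n_0$ pinned at $z$. By the strong law, for large $n_0$ the following event has conditional probability at least $1/2$:
$$\Big|\sum_{i\le j}\{Y_{x,i}-R(x)\}\Big|\le\varepsilon h(n_0+j)\quad\text{for all }x\text{ and }j,\tag{2}$$
where $Y_{x,i}$ is the $i$th future outcome at $x$. Let $\bar D$ be $D$ with the future outcomes replaced by their means. On (2), $\bar D=D+o(n)$.

We argue by induction on $n$. By (1), the design assigns $z$ if $|D|\le n/4$, nothing later than $z$ if $D\ge-n/4$, and something earlier if $D\ge Kn$. Hence $\bar D$ falls only when $D>n/4$ and rises only when $D<Kn$. It follows that $-o(n)\le\bar D\le(K+1)n$.

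The lower bound implies that only $O(\varepsilon n)$ patients have received earlier combinations. Thus (1) and Lemma S1 remain applicable, which closes the induction. The MTC $f$ is never assigned again. ∎

## S4 Three classes of orderings

In each setting we choose incomparable combinations $z_1,z_2,z_3$ and write $w_i=w_{z_i}$. Let $U$ contain the combinations at or above some $z_i$. Let $\Lambda$ be its complement, and let $x_0$ be a maximal element of $\Lambda$.

Let $\tau_i$ be the coordinate of position $|\Lambda|+1+i$. Choose the origin so that $\tau_0=-g/2$ and $\tau_1=g/2$, where $1\le g\le K$. A *class* consists of the included orderings with a given triple $(t(z_1),t(z_2),t(z_3))$. Its score is the largest score of its members.

### S4.1 Three agents

Here $\Lambda=\{d_{\min},x_0\}$. Every ordering has two single escalations in positions 3 and 4. The third has coordinate at most $L=\tau_{\ell+2}\ge g/2+4K$.

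By the proof of Proposition 5, we may assume that each single escalation has coordinate $L$ in some included ordering. Label them so that class I below is nonempty:
$$\mathrm I=(g/2,\,L,\,-g/2),\quad \mathrm{II}=(L,\,\sigma g/2,\,-\sigma g/2),\quad \mathrm{III}=(\sigma'g/2,\,-\sigma'g/2,\,L).$$
Take $\sigma=1$ if that class is nonempty, and $\sigma=-1$ otherwise. There are one or two classes III, with $\sigma'=\pm1$. The classes $\mathrm I'=(-g/2,L,g/2)$ and, when $\sigma=1$, $\mathrm{II}'=(L,-g/2,g/2)$ may also be present. Put $\rho=1$.

Let $F$ be the chain of $\ell$ pairwise escalations incomparable with $z_2$. Consider the condition
$$w_2\ge M^3n/4,\quad w_3\le w_1+O(n),\quad w_1\le w_2+O(n),\quad w_x\le O(n)\ \ (x\in F),\tag{3}$$
with all remaining weights in $U$ being $o(n)$.

Class I places $F$ as early as possible. By the rearrangement inequality, (3) gives $V_{\mathrm I}-V_m\ge w_2\{L-\max_it_m(z_i)\}-O(n)$. Hence only the listed classes can be selected.

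### S4.2 Two agents

Write combinations as $(i,j)$ with $i\le c$ and $j\le r$. Put $i_0=c-J-1$, $j_0=r-(J+1)\ell$, and
$$z_1=(i_0+1,j_0+1),\qquad z_2=(i_0,j_0+\ell+1),\qquad z_3=(c,j_0).$$
The numbers of combinations at or above only $z_1$, only $z_2$ and only $z_3$ are $J\ell$, $J\ell$ and $1$. The numbers above exactly the pairs $\{z_1,z_2\}$, $\{z_1,z_3\}$ and $\{z_2,z_3\}$ are $J^2\ell$, $\ell$ and $0$.

Set $L'=\tau_{J\ell}$, $L=\tau_{J\ell+\ell+1}$, $L''=\tau_{J\ell(J+2)}$ and $\Gamma=L-L'\ge4K$. For each relative order of the $z_i$, there is a componentwise largest triple. It is attained, and every ordering attaining it places $\Lambda$ first.

| Order | Largest triple | Class |
|---|---|---|
| 312 | $(g/2,\ L,\ -g/2)$ | I |
| 213 | $(L',\ -g/2,\ L'')$ | II |
| 123 | $(-g/2,\ L',\ L'')$ | III |
| 132 | $(-g/2,\ L,\ L')$ | |
| 231 | $(\tau_{J\ell+1},\ -g/2,\ L')$ | |
| 321 | $(\tau_{J\ell+1},\ g/2,\ -g/2)$ | |

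Put $\sigma=-1$ and $\rho=(\Gamma+g)/(L''+g/2)$. Regularity gives
$$\rho(L'+g/2)\le\frac{K^2(\ell+2)}{J+2}=\frac{J+1}{J+2}<g.\tag{4}$$
Consequently $t(z_1)+t(z_2)+\rho\,t(z_3)$ is maximised exactly on classes I, II and III, with a uniformly positive margin.

Let $N$ be a large number, fixed in Section S6, and put $n'=\max(n,N)$. Consider the condition
$$w_2\ge M^3n'/4,\quad |w_1-w_2|+|w_3/\rho-w_2|=O(M^2n'),\quad w_x\le O(M^2n')\ \ (x\in\Lambda),\tag{5}$$
with all remaining weights in $U$ being $O(M^2n')$. Under (5), only these three classes can be selected. Indeed, any other ordering loses to a class I ordering with the same relative order on $\Lambda$.

### S4.3 The scores of the classes

For a class $T$, put $\Delta_i=t_T(z_i)-t_{\mathrm I}(z_i)$. In both settings, $\Delta_1+\Delta_2+\rho\Delta_3=0$. Define
$$\nu_T=\eta_1\Delta_1+\eta_2\Delta_2,\qquad \zeta_T=\Delta_1-\Delta_2,$$
where $\eta_1,\eta_2$ are determined by $\eta_1+\eta_2=1$ and $\nu_{\mathrm{II}}=\sigma/4$.

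With three agents, this gives $4/9\le\eta_2\le1/2$ and $-\nu_{\mathrm{III}}\ge\eta_2(L+g/2)$. With two agents,
$$\eta_2=\frac{L'-g/2+1/4}{L+L'}\in[2/5,1/2],\qquad -\nu_{\mathrm{III}}=\eta_1g+\eta_2\Gamma,$$
where the lower bound on $\eta_2$ uses $J\ell-1\ge2K(\ell+2)$. In both settings, therefore,
$$\nu_{\mathrm{III}}\le-\frac g2-\frac{8K}5,\qquad |\nu_{\mathrm{III}}|\ge\frac25\,\rho\Delta_3^{\mathrm{III}},\qquad 0<\zeta_{\mathrm{III}}<\zeta_{\mathrm{II}}.\tag{6}$$

Put $\mu=\eta_1g/2+\eta_2L$ and $q=\mu-D/n$. Call a history *balanced* if $N_{z_i}=\eta_in+o(n)$ for $i=1,2$, $q=O(1)$, and (3) or (5) holds as appropriate. With three agents, we also require the weights on $F$ to be $o(n)$.

In a balanced history, class $T$ has point $q+\nu_T+o(1)$. The window of position $|\Lambda|$ starts at or above $-g/2-3K/2$. For small $|q|$, the recommendations are therefore as follows.

- Class I recommends $z_1$, only if $q\ge-o(1)$, or $z_3$, only if $q\le o(1)$.
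- Class II recommends $z_2$.
- Class III recommends a position before $|\Lambda|$. This also holds for all $q\le0$.

Once a history is balanced, no element of $U\setminus\{z_1,z_2,z_3\}$ will be assigned again. These elements then contribute a fixed amount to each class score, and $\Lambda$ contributes the same amount to every class. Define
$$y_i=\frac{w_i-w_3/\rho-f_i}{n}-y_i^*\quad(i=1,2),\qquad X=\eta_2y_1-\eta_1y_2,\qquad Z=y_1+y_2+q .$$
The constants $f_i$ and $y_i^*=O(1)$ can be chosen so that
$$\frac{V_T-V_{\mathrm I}}n=\Delta_1y_1+\Delta_2y_2+\nu_Tq-k_T+o(1)=\zeta_TX+\nu_TZ-k_T+o(1),\tag{7}$$
where $k_{\mathrm{II}}=0$, $k_{\mathrm{III}}\ge0$, and $k_{\mathrm{III}}=0$ for at least one class III.

To see this, note that the vectors $(\Delta_1,\Delta_2)$ of II and III are linearly independent. So $f_1,f_2$ can cancel the fixed contributions; with three agents we take $f_i=0$. Along the line $V_{\mathrm{II}}=V_{\mathrm I}$, $q=0$, each difference $V_{\mathrm{III}}-V_{\mathrm I}$ decreases strictly as $y_2$ increases. Choose $y^*$ at the point where the largest of these differences vanishes.

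**Lemma S3.** *In a balanced three-agent history with $y_1,y_2\ge-1/4$ and $q\ge-K-o(1)$, neither $\mathrm I'$ nor $\mathrm{II}'$ is selected.*

*Proof.* Write $t_i=t_T(z_i)$ and $b_i=(w_i-w_3-\eta_iD)/n=b_i^*+y_i+\eta_iq$, where $b_i^*=y_i^*-\eta_i\mu$. Up to a common term and $o(1)$,
$$V_T/n=b_1t_1+b_2t_2-\tfrac12\eta_1\eta_2(t_1-t_2)^2 .$$
The ties that define $y^*$ give
$$\begin{aligned}
\tfrac12(1-\sigma')g\,b_1^*+(L+\sigma'g/2)\,b_2^*&=\tfrac12\eta_1\eta_2\{(L-g/2)^2-g^2\},\\
(L-\sigma'g/2)\,b_1^*+\tfrac12(\sigma+\sigma')g\,b_2^*&=\tfrac12\eta_1\eta_2\{(L-\sigma g/2)^2-g^2\}.
\end{aligned}$$
The coefficients containing $L$ are at least $4g$, and the other two are at most $g$ in absolute value. The right sides are positive and within a factor of two of each other. Cramer's rule gives $b_1^*,b_2^*>0$.

Class I beats $\mathrm I'$ by $ng(b_1+\eta_1\eta_2L)$, and II beats $\mathrm{II}'$ by $ng(b_2+\eta_1\eta_2L)$. Both margins are at least a positive constant times $n$, because $\eta_1\eta_2L-\eta_iK\ge\frac49\cdot\frac79>\frac14$. ∎

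## S5 Stability of the cycle

Choose an increasing scenario with
$$R(x_0)=\theta,\qquad R(z_i)=\theta+\frac{\varepsilon+hy_i^*}{\eta_i}\quad(i=1,2),\qquad R(z_3)=\frac{1+\theta}2.\tag{8}$$
Let $R\le\theta/2$ on $\Lambda\setminus\{x_0\}$ and $R>(1+\theta)/2$ on the rest of $U$. This scenario is $\varepsilon$-separated.

**Lemma S4.** *Suppose a history of length $n_0$ is balanced, with $y_1,y_2,q=O(\kappa)$ and $h\sum_x|w_x|=o(n_0)$. With two agents, suppose also that $w_{x_0}\ge n_0$ and that the other weights in $\Lambda$ are at most $o(n_0)$. Under (8), the conclusions of Theorem 4 hold on the event (2).*

*Proof.* **Coordinates.** Put $\omega=\varepsilon/h$. Define $d_0,d_1,d_2,d_3$ by writing the weights added since time $n_0$, with outcomes replaced by their means, as

- $(\omega+y_i^*)d_i$ at $z_i$, for $i=1,2$;
- $\rho\omega d_3$ at $z_3$;
- $-\{(2+\rho)\omega+y_1^*+y_2^*-\mu\}d_0$ in total on $\Lambda\setminus\{x_0\}$.

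The numbers of new patients are then $\eta_id_i$ at $z_i$ for $i=1,2$, and $O(\varepsilon d_3)$ and $O(\varepsilon d_0)$ in the other two cases. Set
$$\hat y_i=\omega(d_i-d_3),\qquad \hat q=\omega\{(2+\rho)d_0-d_1-d_2-\rho d_3\},$$
and form $\hat X,\hat Z$ from these as in Section S4.3.

We prove by induction that $|\hat y_i|,|\hat q|\le C\kappa n$, and that only $z_1,z_2,z_3$ and elements of $\Lambda\setminus\{x_0\}$ are assigned. The constant $C$ will not depend on $\kappa$.

Under the induction hypothesis, the four $d_i$ differ by $O(n/\omega)$. Counting patients gives $d_i=n-n_0+o(n)$. Together with (2), this yields
$$ny_i=\hat y_i+O(\kappa n),\qquad nq=\hat q+O(\kappa n),$$
with constants independent of $C$. Since $\omega$ is much larger than $M^3$, the history remains balanced. Also $h\sum_x|w_x|=o(n)$. For small $\kappa$, the recommendations are thus those listed in Section S4.3.

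**The MTC is last in $\Lambda$.** This is automatic with three agents. With two agents, suppose it fails for the selected ordering. Move $x_0$ to the end of $\Lambda$, keeping the fitted parameter fixed. This gives another ordering, because $x_0$ is maximal in $\Lambda$.

The derivative of the log-likelihood at $x$ with respect to its coordinate is $h$, times a factor bounded above and away from zero, times
$$Y_x-\theta N_x+O(hN_x).$$
The last expression is at least $hn_0/2$ for $x_0$. For each displaced combination it is at most $o(hn_0)$, by the assumptions, (2) and $R\le\theta/2$. The move therefore raises the log-likelihood by at least a constant times $h^2n_0$. For large $n_0$ this outweighs the priors, a contradiction.

So the selected ordering is in the correct group, and class III recommends an element of $\Lambda\setminus\{x_0\}$.

**The induction step.** Each patient changes the variables by $O(1/h)=o(n)$, in the following directions.

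| Assignment | Class | $\hat X$ | $\hat Z$ | $\hat y_1$ |
|---|---|---|---|---|
| $z_1$ | I | up | unchanged | up |
| $z_3$ | I | up or unchanged | down | down |
| $z_2$ | II | down | unchanged | unchanged |
| $\Lambda\setminus\{x_0\}$ | III | unchanged | up | unchanged |

The entry for $z_3$ and $\hat X$ uses $\eta_1\ge\eta_2$. Let $\bar X$ and $\bar Z$ be the running maxima of $|\hat X|$ and $|\hat Z|$, including the next patient.

The variable $\hat X$ rises only when $V_{\mathrm{II}}\le V_{\mathrm I}+o(n)$, and falls only when $V_{\mathrm{II}}\ge V_{\mathrm I}-o(n)$. By (7),
$$\bar X\le\frac{\bar Z}{4\zeta_{\mathrm{II}}}+O(\kappa n).$$
Similarly, $\hat Z$ falls only when I scores at least as well as the class with $k_{\mathrm{III}}=0$, and rises only when some class III scores at least as well as I, both up to $o(n)$. By (6), $|\nu_{\mathrm{III}}|>2$ and $\zeta_{\mathrm{III}}<\zeta_{\mathrm{II}}$. Hence
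$$\bar Z\le\frac{\zeta_{\mathrm{II}}}2\bar X+O(\kappa n).$$
These two inequalities give $\bar X,\bar Z=O(\kappa n)$. It follows that
$$\hat y_1=\eta_1(\hat Z-\hat q)+\hat X=-\eta_1\hat q+O(\kappa n).$$
Now $\hat y_1$ rises only when $q\ge-o(1)$, and falls only when $q\le o(1)$. Thus $\hat y_1=O(\kappa n)$, and the same bound follows for $\hat q$ and $\hat y_2$. None of these constants depends on $C$. Choosing $C$ large and then $\kappa$ small closes the induction.

Finally, $d_3=n-n_0+o(n)$ shows that the long-run proportion of patients at $z_3$ is at least $\rho\varepsilon$. This is bounded below independently of the skeleton. ∎

## S6 Reaching the cycle

Call a balanced history *prepared* if $q=g/2+o(1)$, and both $y_2-y_1$ and every $(V_{\mathrm I}-V_{\mathrm{III}})/n$ are at least a positive constant times $M$. With three agents, we also require $y_1\ge0$. Since $\Delta_1,\Delta_2\le0$ for class III, (7) shows that $y_2$ is then also at least a positive constant times $M$.

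### S6.1 From a prepared history to the cycle

First transfer weight from $z_3$ to $z_1$ across the edge $0$, until $y_1=y_2-\kappa$. Both $y_1$ and $y_2$ increase, so class III stays behind. By (7), the advantage of II over I is
$$n\{-\rho\Delta_3y_2+\Delta_1(y_1-y_2)+\sigma q/4+o(1)\}.\tag{9}$$
This is negative while $q$ descends to $0$, because $y_2-y_1$ is large. Afterwards it is at most $-\kappa n+o(n)$. So class I is selected throughout.

Next give DLTs on $U$ and none on $\Lambda$. The difference $y_1-y_2$ stays at $-\kappa+o(1)$. Since $y_2$ starts large, $q$ first falls below $-1/2$. Stop when it next reaches $-\kappa$. We check inductively that only I and III are selected.

Each $V_{\mathrm{III}}-V_{\mathrm I}$ increases only while I is selected, so it stays at most $o(n)$. By (6) and (7), this gives $y_2\ge\frac25|q|-o(1)$.

If $\sigma=1$, then (9) is at most $-\kappa n+o(n)$, because $q\le o(1)$. If $\sigma=-1$, the same bound holds because $\rho\Delta_3\ge1$ and $\frac25>\frac14$. Also $q\ge-K-o(1)$, since below this level both I and III assign elements of $\Lambda$. Lemma S3 therefore excludes the primed classes.

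The weight added to $z_3$ is bounded, since $y_2\ge-o(1)$. The weight removed from $\Lambda$ is then bounded, since $q\le o(1)$. So the procedure stops. Its last outcome is a non-DLT with $q$ near $-\kappa$, which requires class III. At that time $V_{\mathrm{III}}=V_{\mathrm I}+o(n)$, and (7) gives $y_1,y_2,q=O(\kappa)$.

### S6.2 A prepared history with three agents

Start from a history of length $N$ pinned at $z_2$, and put $E=M^3N$.

**Step 1.** Give DLTs at $z_2$ only, until $w_2=E$. By (1), $-o(1)\le D/n\le K/2+o(1)$, so only $z_2$ and its predecessors are assigned.

Let $W$ be the total weight removed so far. If ordering $m$ assigns an element of $\Lambda\cup\{z_1,z_3\}$, then $t_m(z_2)\le g/2+K+o(1)$. By (1),
$$V_{\mathrm I}-V_m\ge W\{L-t_m(z_2)-K\}-o(n)\ge KW-o(n).$$
Hence these four combinations lose only $o(n)$ weight, and the rest is removed from $F$.

An ordering with $t_m(z_2)<L$ now loses to I by at least $W-o(n)$. After the first $o(n)$ of removed weight, this step is therefore a transfer under I or $\mathrm I'$. It leaves weight $-E+O(n)$ on the top of $F$, and $O(n)$ on the other elements of $F$.

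**Step 2.** Give DLTs everywhere except on $\Lambda\cup\{z_3\}$, until $w_1=2E/3$. Condition (3) holds and $w_2-w_1\ge E/3-o(n)$, so only I and $\mathrm I'$ are selected. By (1), their scores differ by $g(w_1-w_3)+o(n)$. The difference $w_1-w_3$ never decreases, so only $o(n)$ weight is changed at $z_1$ and $z_3$ under $\mathrm I'$. The step ends with $w_3=-2E/3+O(n)$.

**Step 3.** Take the elements of $F$ from the top downwards. Transfer weight to each from its predecessor under I, until its weight is zero. Each transfer leaves $-E+O(n)$ on the predecessor. At the end, the weights on $F$ are $o(n)$ and $w_1=-E/3+O(n)$. Throughout, (3) holds and both $w_2-w_1$ and $w_1-w_3$ are at least $E/3-O(n)$. So class I is selected.

**Step 4.** Move the point to $g/2$, and park at $z_1$ until $N_{z_1}/n=\eta_1+o(1)$. Then $n\le3N$, and the weights have changed by $O(n)$. The history is prepared.

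### S6.3 A prepared history with two agents

Start from a history of length $\varepsilon N$ pinned at $d_{\min}$. Until the parking in Step 3, all orderings have the same point up to $o(1)$, and their scores differ as $\sum_xw_xt_m(x)$ does. The errors in Steps 1–3 can be made negligible relative to $\varepsilon N$, since $h_0$ is chosen after $\varepsilon$.

**Step 1.** Give DLTs on $U$ and none on $\Lambda$, until $w_2=M^3N$.

Suppose an element of $U$ precedes an element of $\Lambda$ in the selected ordering. Then both have weight $o(n)$, since otherwise moving $\Lambda$ to the front would improve the score. So only $o(n)$ weight in total is changed at such misplaced combinations. The point therefore stays at most $o(1)$ above the edge following position $|\Lambda|$. Apart from $o(n)$ weight, DLTs go only to whichever $z_i$ comes first.

Write $(e_1,e_2,e_3)=(w_1,w_2,w_3/\rho)$. Comparing the rows of the table in Section S4.2, and using (4), gives the following up to $o(n)$.

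| Selected order | Compared with | Consequence |
|---|---|---|
| 123 | 213 and 312 | $e_1\le e_2$ and $e_1\le e_3$ |
| 132 | 312 and 123 | $e_1\le e_3\le e_2$ |
| 213 | 123 | $e_2\le e_1$ |
| 231 | 132 | $e_2\le e_1$ |
| 312 | 123 | $e_3\le\max(e_1,e_2)$ |
| 321 | 213 | $e_3\le\max(e_1,e_2)$ |

Thus $e_1$ grows only when it is the smallest, $e_2$ only when it is at most $e_1$, and $e_3$ only when it is at most $\max(e_1,e_2)$. The three stay within $o(n)$ of each other. The point is bounded, so they grow until the step ends.

**Step 2.** Give DLTs on $U\cup\{x_0\}$ and none elsewhere, until $w_{x_0}=M^2N$. The same comparisons keep the $e_i$ equal up to $o(n)$, and (5) holds.

Another element $x$ can be last in $\Lambda$ only while $|w_x|=O(M^3N)$. Otherwise moving $x_0$ to that position would improve the score. Hence only $O(M^3N)$ further weight is transferred into $U$, and the step ends after a total change of $O(M^3N)$.

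**Step 3.** Give DLTs only at $z_1$ and $z_3$, until the point reaches $-g/2$. Both $V_{\mathrm{II}}-V_{\mathrm{III}}$ and $V_{\mathrm{II}}-V_{\mathrm I}$ start at $o(n)$, and their leading terms never decrease. Assigning $z_1$ requires class III and increases the first difference. Assigning $z_3$ requires class I and increases the second. So these two combinations gain only $o(n)$ weight.

The point therefore reaches $-g/2$ through non-DLTs at $z_2$, after which II leads by at least $\varepsilon N$. Park at $z_2$ until $n=N$. Formula (1) now holds with $z=z_2$, and $D=o(n)$.

**Step 4.** Give DLTs at $z_2$ only, until $w_2$ has increased by $MN$. As in Section S6.2, weight $MN+O(N)$ is removed from combinations that are not above $z_2$.

One can pass from any class II ordering to a class III ordering, and from any class III ordering to a class I ordering, keeping the order of $\Lambda$ and increasing $t(z_2)-t(x)$ by at least one for every such combination $x$. For the first passage, move the $J\ell$ combinations at or above only $z_1$ in front of $z_2$. For the second, move $z_3$ to the front of $U$, and move the $\ell$ combinations above exactly $\{z_1,z_3\}$ to just before $z_2$. This raises $t(z_2)$ by $\Gamma\ge4K$, and raises each such $t(x)$ by at most $K$.

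By (1), both $V_{\mathrm I}-V_{\mathrm{III}}$ and $V_{\mathrm{III}}-V_{\mathrm{II}}$ are now at least $MN-O(N)$.

**Step 5.** Under class I, move the point down to $g/2$ with DLTs. Park at $z_1$ until $N_{z_1}/n=\eta_1+o(1)$. The score differences change by $O(N)$. Since
$$(V_{\mathrm{III}}-V_{\mathrm{II}})/n=(L'+g/2)(y_2-y_1)+O(1),$$
the history is prepared, with $y_1,y_2=O(M)$.

Steps 3–5 and Section S6.1 change the weights by only $O(MN)$. So (5) persists, and at the end $w_{x_0}\ge M^2N-O(MN)\ge n$. The other elements of $\Lambda$ have received no DLT since the pinned history. The additional assumptions of Lemma S4 therefore hold.

## S7 Proofs of Theorems 2–4

Fix $\kappa$, $M$, $\varepsilon$ and $h_0$ as above. Choose $\delta$ smaller than $\varepsilon$, the uniform lower bound on $\rho\varepsilon$, and the constant in Lemma S2(c). It depends only on $\theta$, $K$ and the trial. If $h>h_0$, Lemma S2(c) shows that the design is not $\delta$-consistent. Suppose now that $h\le h_0$.

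On the dual-agent grid, Lemma S2(a) and Sections S6.3 and S6.1 give a history to which Lemma S4 applies.

On $\mathcal T_K$, we may assume that the design is consistent under all $\delta$-separated scenarios whose MTC is not $x_0$, since otherwise there is nothing to prove. Lemma S2(b) then supplies histories pinned at each single escalation. The proof of Proposition 5 shows that the classes required in Section S4.1 are present. Sections S6.2 and S6.1 again give a history to which Lemma S4 applies.

In either setting, this finite history has positive probability under the $\delta$-separated scenario (8). Given the history, the event (2) has probability at least $1/2$. This proves Theorem 4. The probability of recommending the MTC is then bounded away from one for all large $n$, which proves Theorems 2 and 3. ∎
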